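# Tight wire-length bounds for the proximal alternating direction method of multipliers in VLSI placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Chen and Zhu applied a proximal alternating direction method of multipliers to density-constrained placement, with the horizontal and vertical coordinates as the two blocks. We study how much wire-length this splitting can lose when its subproblems are solved globally, for $n$ unit cells without fixed pads. When the cells are confined to grid sites, the worst ratio of a blockwise optimal placement to an optimal one is $\Theta(n^{1/3})$. With proximal parameter $r$ and two-pin nets, it is $\Theta(\min\{n^{1/3}+rn,\ n^{1/2}\})$. The lower bounds hold for infinitely many $n$. The bound $\Omega(n^{1/3})$ comes from a connected netlist of degree four and persists for continuous coordinates. For the continuous method with $T$ bins and moderate overflow, we give a netlist and a feasible start on which every parameter schedule loses a factor $\Omega(T^{1/4})$, provided that the proximal parameters are positive and ties are broken symmetrically. For bins of at least a constant size, one suitably tuned iteration matches this bound.

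**Keywords** Alternating direction method of multipliers · VLSI placement · Locality gap · Lower bound · Discrepancy

## 1 Introduction

Global placement spreads the cells of a very large scale integrated (VLSI) circuit over a chip while keeping the wires short. Analytical placers divide the chip into bins and prescribe the cell area in each bin.

We consider $n=N^2$ unit square cells on the chip $[\frac12,N+\frac12]^2$. There are $T=K^2$ square bins of integer side $a=N/K$ and area $M=a^2$. A netlist consists of the cell set $V$ and a nonempty multiset $E$ of nets, each containing at least two cells. There are no fixed pads, and cells in no net represent white space. Cell $v$ has center $(x_v,y_v)$. Let $P_i(t)$ be the length of the overlap of $[t-\frac12,t+\frac12]$ with the $i$th bin interval, and put

$$\theta(x)=\sum_{e\in E}\max_{u,v\in e}|x_u-x_v|,\qquad D_{ij}(x,y)=\sum_{v\in V}P_i(x_v)P_j(y_v).$$

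The density control model is

$$\begin{cases}\min\ W(x,y)=\theta(x)+\theta(y),\\ \text{s.t. }\ D_{ij}(x,y)=M\quad(1\le i,j\le K),\qquad x,y\in X^V.\end{cases}\tag{1.1}$$

The *continuous model* has $X=[1,N]$. The *site model* has $X=[N]:=\{1,\dots,N\}$ and $a=1$. Its feasible points are the bijections $V\to[N]^2$, called *legal* placements. We write OPT for the least wire-length of a legal placement. Legal placements are feasible in both models, so our lower bounds also hold relative to the optimum of the continuous model.

Peng, Chen and Zhu [11] solve the continuous model by a proximal alternating direction method of multipliers (proximal ADMM) with blocks $x$ and $y$. Under regularity and step-size conditions, they show that its accumulation points are Karush–Kuhn–Tucker (KKT) points. Their experiments produce short wires. Later work on ADMM with nonlinear constraints, such as Sun and Sun [13], Hien and Papadimitriou [8], and El Bourkhissi and Necoara [5], gives rates of convergence to stationarity. These rates do not compare the objective value with the optimum.

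The goal of this paper is to find how far stationarity can be strengthened to a guarantee on wire-length. We grant the method global solutions of its subproblems and obtain three results.

1. In the site model with two-pin nets, the worst ratio at a feasible fixed point with proximal parameter $r$ is $\Theta(\min\{n^{1/3}+rn,\ n^{1/2}\})$, when $N$ is a large even cube (Theorem 4.5). For $r=0$ the upper bound allows nets of any size.
2. In the site model, with a large penalty from the first iteration on, the method incurs the loss $\Omega(n^{1/3})$ from any unconstrained minimizer of the wire-length of our netlist (Theorem 4.2). Such a minimizer is the customary start in analytical placement [3]. The same netlist has an equally poor blockwise optimal point in the continuous model with unit bins (Theorem 4.3).
3. In the continuous model with overflow permitted, the best worst-case ratio obtainable by tuning the parameters is $\Theta(T^{1/4})$, under the conditions on bins, starts and ties in Theorems 5.1 and 5.2.

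To our knowledge, no worst-case bound for this splitting was known beyond the trivial $O(n^{1/2})$. Cong et al. [4] measure the suboptimality of placers on constructed benchmarks, and Xue et al. [15] study their local optima experimentally. Mo et al. [10] examine the effect of ordering on greedy macro placement. The closest result in kind is that of Rotter and Vygen [12], who show that a different reduction of grid placement to one dimension loses a factor $\Theta(\log n)$.

Two known facts put our bounds in perspective. For two-pin nets, polylogarithmic approximations can be computed in polynomial time [6, 12]. Moreover, three rounds of row and column permutations connect any two legal placements (see [14]). The polynomial loss is therefore caused by optimizing the two directions one at a time.

Section 2 recalls the method, and Sect. 3 constructs balanced partitions. Section 4 proves the bounds under exact density constraints. Section 5 treats the continuous iteration and overflow, and Sect. 6 lists what remains open.

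## 2 The method and its stable placements

Let

$$L_\rho(x,y,\lambda)=W(x,y)+\langle\lambda,D(x,y)-M\rangle+\frac\rho2\|D(x,y)-M\|^2,$$

where $M$ is subtracted entrywise and $\|\cdot\|$ is the Euclidean norm. With cells confined to the chip, the scheme of [11] is

$$\begin{aligned}
x^{k+1}&\in\operatorname*{Argmin}_{x\in X^V}\Big\{L_{\rho_k}(x,y^k,\lambda^k)+\frac{r_k}2\|x-x^k\|^2\Big\},\\
y^{k+1}&\in\operatorname*{Argmin}_{y\in X^V}\Big\{L_{\rho_k}(x^{k+1},y,\lambda^k)+\frac{s_k}2\|y-y^k\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k+\alpha_k\rho_{k+1}\big(D(x^{k+1},y^{k+1})-M\big).
\end{aligned}\tag{2.1}$$

We allow arbitrary nonnegative parameters unless stated otherwise.

**Definition 2.1** A feasible placement $(x,y)$ is *$r$-stable* if

$$\theta(x)\le\theta(x')+\frac r2\|x'-x\|^2,\qquad \theta(y)\le\theta(y')+\frac r2\|y'-y\|^2$$

whenever $(x',y)$ and $(x,y')$ are feasible. A $0$-stable placement is called *blockwise optimal*.

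Suppose that $\lambda^k$ and $\rho_k$ are bounded and successive differences of the iterates tend to zero, as in the analysis of [11]. If $r_k,s_k\le r$, then every feasible accumulation point is $r$-stable. To see this, compare $x^{k+1}$ with $x'$ and $y^{k+1}$ with $y'$ in (2.1), and pass to the limit.

Conversely, in the site model an infeasible point pays a penalty of at least $\rho$. Hence every $r$-stable placement, with $\lambda=0$, is a fixed point for $r_k=s_k=r$ and all large $\rho$.

Below, $c$ and $C$ denote positive absolute constants, whose values may change.

## 3 Preliminaries

For two-pin nets, also called edges, let $\operatorname{cut}(S)$ count the edges leaving $S\subset V$. Then

$$\theta(x)=\int_{\mathbb R}\operatorname{cut}(\{v:x_v\le t\})\,dt.\tag{3.1}$$

On $[1,N]$ we have $\sum_iP_i=1$. Suppose that $a=1$, $U\subset V$, and $\sum_{v\in U}P_i(z_v)=\mu>0$ for every $i$. Put $F(t)=|\{v\in U:z_v\le t\}|/\mu$. For $l=1,\dots,N-1$,

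$$\int_l^{l+1}F(t)\,dt=l,\qquad l-1\le F(t)\le l+1\quad(l\le t<l+1).\tag{3.2}$$

The equality follows from $\sum_{i\le l}P_i(z)=\int_l^{l+1}\mathbf 1[z\le t]\,dt$. The inequalities follow from it because $F$ is nondecreasing with values in $[0,N]$.

We use the rounding argument of Beck and Fiala [1] in the following form.

**Lemma 3.1** *Let $u_1,\dots,u_m$ be vectors with $\|u_l\|_1\le B$, and let $p\in[0,1]$. Some $I\subset[m]$ satisfies $\|\sum_{l\in I}u_l-p\sum_lu_l\|_\infty\le B$.*

*Proof* Start with all coefficients equal to $p$. Call a coordinate active if its absolute entries, summed over the vectors with fractional coefficients, exceed $B$. While fractional coefficients remain, they outnumber the active coordinates. We can thus move them, preserving the weighted sum in each active coordinate, until one reaches $0$ or $1$. Once a coordinate is inactive, its weighted sum changes by at most $B$ in total. □

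Fix an optimal legal placement, and let $d_e\ge1$ be the half-perimeter of net $e$ in it. Then $\sum_ed_e=\mathrm{OPT}$. Also $|e|\le(1+d_e/2)^2$, so $\ln|e|\le d_e$.

Following the shifting idea of Hochbaum and Maass [9], cut this placement by a grid of integer side $b$ with a uniformly random integer shift. We call the resulting sets of cells *random $b$-tiles*. Each tile has at most $b^2$ cells, and

$$\Pr[e\text{ meets more than one tile}]\le d_e/b.\tag{3.3}$$

**Lemma 3.2** *Let $y\in[N]^V$, and suppose that $U\subset V$ has exactly $w\ge2$ cells in each row $\{v:y_v=j\}$. There is a random partition of $U$ into two sides, with $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$ cells of each row, that splits each net $e\subset U$ with probability at most $26d_ew^{-1/3}$.*

*Proof* Take random $b$-tiles with $b=\lfloor w^{1/3}\rfloor\ge w^{1/3}/2$. Associate with each tile the vector counting its cells of $U$ in each row. Lemma 3.1, with $p=\lfloor w/2\rfloor/w$, distributes the tiles between the sides so that every row count is within $b^2$ of its target.

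Give the tiles independent uniform priorities in $[0,1]$. In each row, move the surplus to the other side, taking cells in increasing order of their tiles' priorities. All counts are now exact.

Condition on the tiles. Suppose that $e$ lies in one tile, and condition on its priority $u$. Consider $v\in e$ on the surplus side of its row. Let $Z$ count the cells of that row and side in other tiles of priority below $u$. If $v$ moves, then $Z<b^2$.

We have $Z=\sum_lm_l\xi_l$ with independent Bernoulli variables $\xi_l$ of mean $u$. Here $0\le m_l\le b^2$ and $\sum_lm_l\ge w/3-b^2$. Since $1-\exp(-t)\ge t/2$ on $[0,1]$,

$$\Pr[Z<b^2]\le\mathbb E\exp(1-Z/b^2)\le\exp\Big(1-\frac u{2b^2}\sum_lm_l\Big)\le\exp\Big(2-\frac{uw}{6b^2}\Big).$$

The probability that some cell of $e$ moves is therefore at most

$$\int_0^\infty\min\Big\{1,\,|e|\exp\Big(2-\frac{uw}{6b^2}\Big)\Big\}\,du=\frac{6b^2}w(3+\ln|e|)\le24d_ew^{-1/3}.$$

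Adding (3.3) proves the lemma. □

**Theorem 3.1** *If $y\in[N]^V$ has $N$ cells in each row, then some $x'$ makes $(x',y)$ legal and satisfies $\theta(x')\le71n^{1/3}\mathrm{OPT}$.*

*Proof* Assign $V$ to the interval of all $N$ columns. Split intervals and their cell sets recursively by Lemma 3.2, with fresh randomness, until single columns remain. The result is legal.

An interval at depth $l$ has $w$ columns with $w-1\le N/2^l$. A net first split there has horizontal span at most $w-1$. The expected span of $e$ is thus at most

$$\sum_{l\ge0}26d_e(N/2^l)^{2/3}\le71N^{2/3}d_e.$$

Sum over the nets. □

## 4 Wire-length analysis

### 4.1 The upper bound

**Theorem 4.1** *In the site model, every $r$-stable placement satisfies $W\le142n^{1/3}\mathrm{OPT}+rn^2$. For two-pin nets it also satisfies*

$$W\le\min\{142n^{1/3}+4rn,\ 2n^{1/2}\}\,\mathrm{OPT}.$$

*Proof* Use Theorem 3.1 in Definition 2.1, once in each direction. The first claim follows from $\|x'-x\|^2\le n^2$.

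For two-pin nets, at most $2|E|\le2\,\mathrm{OPT}$ cells belong to nets. Modify $x'$ so that an isolated cell keeps its site unless one of these cells takes it. The displaced isolated cells fill the free sites of their rows. At most $4\,\mathrm{OPT}$ cells now move, so $\|x'-x\|^2\le4n\,\mathrm{OPT}$. Finally, every placement has $W\le2N|E|\le2N\,\mathrm{OPT}$. □

### 4.2 A netlist attaining the exponent 1/3

We need cubic expanders. There is $\eta\in(0,\frac14]$ such that, for every even $m\ge4$, some 3-regular graph on $m$ vertices satisfies $\operatorname{cut}(S)\ge\eta\min\{|S|,m-|S|\}$ for all $S$. For large $m$ this follows from Bollobás [2], and decreasing $\eta$ covers the other values.

Let $q$ be a sufficiently large even integer, and put

$$N=q^3,\qquad m=q^2,\qquad\omega=N/4.$$

The netlist $H_q$ has *layers* $V_1,\dots,V_N$ of $N$ cells each.

- An odd layer is a path, called its *spine*, with $\ell=N$ cells.
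- An even layer has a spine with $\ell=N-m$ cells and a cubic expander with $m$ cells. One edge links the expander to the last spine cell.
- For $p=1,\dots,\omega$, the $p$th *terminal* of a layer is its spine cell number $\lceil p\ell/\omega\rceil$. The $p$th *thread* is the path through the $p$th terminals of $V_p,V_{p+1},\dots,V_{N+1-p}$.

The netlist is connected and has maximum degree four. Exactly $\varphi(j)$ threads join $V_j$ to $V_{j+1}$, where

$$\varphi(t)=\min\{t,\ N-t,\ \omega\}.$$

The taper of the threads will force every optimal horizontal arrangement to make each layer a column. Then either an expander is stretched along its column, or adjacent spines are out of step by order $m$. A good placement avoids both costs.

**Lemma 4.1** *For $H_q$ we have $\mathrm{OPT}\le12n$.*

*Proof* Label the $k$th cell of each spine by $k/\ell$. Sort the $2N-m$ spine cells of $V_{2i-1}\cup V_{2i}$ by label. Place them in this order, two per row, in columns $2i-1$ and $2i$. A cell with label $\tau$ lands within distance one of height $\tau(N-m/2)$.

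The labels at the ends of a spine or thread edge differ by at most $2/N$. Such an edge has vertical length at most $4$ and horizontal length at most $3$. There are at most $5n/4$ of these edges.

The remaining $m/2$ rows divide into $N/2$ squares of side $q$. Put one expander in each. The expander edges cost at most $\frac N2\cdot\frac{3m}2\cdot2q=\frac32n$, and the links cost at most $\frac N2\cdot2N=n$. The total is below $12n$. □

The next lemma identifies the optimal horizontal arrangements through nested isoperimetric sets, a method due to Harper [7].

**Lemma 4.2** *Every set $S$ of cells of $H_q$ satisfies $\operatorname{cut}(S)\ge\varphi(|S|/N)$. The inequality is strict unless $S$ is a union of layers.*

*Proof* Call a layer full if it lies in $S$, empty if it misses $S$, and split otherwise. Let their numbers be $f,g,k$. We claim that at least $\min\{f,g,\omega\}$ thread edges are cut. We may assume $f,g\ge1$.

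Define the depth of $V_j$ as $\min\{j,N+1-j\}$. Thread $p$ visits exactly the layers of depth at least $p$. Let $V_{j_0}$ be an unsplit layer of greatest depth. Complementing $S$ if necessary, assume that it is empty.

All layers strictly between $j_0$ and $N+1-j_0$ are split. Hence the full layers on one side of $j_0$ have distinct depths. If $f_-$ of them lie to the left and $f_->0$, one has depth at least $f_-$. So $\min\{f_-,\omega\}$ threads are cut to the left of $j_0$. The same argument applies to the $f_+$ full layers on the right. The claim follows from

$$\min\{f_-,\omega\}+\min\{f_+,\omega\}\ge\min\{f,\omega\}.$$

Each split layer is connected and contributes another cut edge. Therefore

$$\operatorname{cut}(S)\ge\min\{f+k,\ g+k,\ \omega+k\}.$$

These three numbers are at least $|S|/N$, $N-|S|/N$ and $\omega$, respectively, and strictly larger if $k\ge1$. □

**Lemma 4.3** *Let $(x,y)$ be feasible for $H_q$ in either model with $a=1$. Suppose that $x$ is constant and integral on each $V_j$ with $\omega+2\le j\le N-\omega-1$. Then $\theta(y)\ge cn^{4/3}$.*

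*Proof* Each such layer supplies the entire load of its column. Thus (3.2) applies to its $y$-coordinates with $\mu=1$.

There are $N/4-2$ disjoint pairs $V_j,V_{j+1}$ of these layers with $j$ odd. Fix one pair and $t\in[N/4+1,\,3N/4-1)$. Put

$$S=\{v:y_v\le t\},\qquad t_1=|S\cap V_j|,\qquad t_2=|S\cap V_{j+1}|.$$

By (3.2), $t_1\in[N/4,3N/4]$ and $|t_1-t_2|\le2$. Let $\sigma$ count the cells of $S$ in the expander of $V_{j+1}$.

For $\tau\in(0,1]$, let $f(\tau)$ and $g(\tau)$ indicate whether spine cell number $\lceil\tau\ell\rceil$ of $V_j$ and of $V_{j+1}$, respectively, lies in $S$. Then

$$\int_0^1f=\frac{t_1}N,\qquad\int_0^1g=\frac{t_2-\sigma}{N-m}.$$

As $\tau$ ranges over $((p-1)/\omega,\,p/\omega]$, these cells form two subpaths ending at the $p$th terminals. A thread edge joins them. Unless an edge of this connected subgraph is cut, $f=g$ on the interval. The $\omega$ subgraphs are edge-disjoint, so the number of their cut edges is at least

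$$\omega\Big|\frac{t_1}N-\frac{t_2-\sigma}{N-m}\Big|\ge\frac14\Big|\sigma-\frac{mt_1}N\Big|-\frac12.$$

The expander contributes at least $\eta\min\{\sigma,m-\sigma\}$ more. Since $mt_1/N\in[m/4,3m/4]$,

$$\Big|\sigma-\frac{mt_1}N\Big|+\min\{\sigma,m-\sigma\}\ge\frac m4.$$

The pair therefore contains at least $\eta m/4-\frac12$ cut edges. By (3.1),

$$\theta(y)\ge\Big(\frac N4-2\Big)\Big(\frac N2-2\Big)\Big(\frac{\eta m}4-\frac12\Big)\ge cn^{4/3}.\qquad\square$$

**Theorem 4.2** *Run (2.1) on $H_q$ in the site model, starting with all cells on one site and $\lambda^0=0$. Suppose that $\rho_k\ge4N+n\max\{r_k,s_k\}$ for all $k$. For any dual steps and any choice among minimizers, every iterate with $k\ge1$ is legal and satisfies*

$$W(x^k,y^k)\ge cn^{1/3}\mathrm{OPT}.$$

*Proof* Suppose that $\lambda^k=0$. Moving one cell along a row or column increases the wire-length plus the proximal term by less than $\rho_k$. If its new bin held at least two fewer cells than its old bin, the penalty falls by at least $\rho_k$. Hence the $x$-step equalizes the loads in each row to within one, and the $y$-step does so in each column.

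It follows that $x^1$ is *balanced*, meaning that every column receives $N$ cells. Since $x^0$ and $y^0$ are constant, the penalty and the proximal term are the same for all balanced $x$. Thus $x^1$ minimizes $\theta$ among balanced vectors. The $y$-step makes the placement legal, so $\lambda^1=0$.

Inductively, both steps preserve legality and the multiplier stays zero. Comparison with $x^k$ gives $\theta(x^{k+1})\le\theta(x^k)$. Every $x^k$ with $k\ge1$ therefore minimizes $\theta$ among balanced vectors.

By (3.1) and Lemma 4.2, a balanced $x$ has $\theta(x)\ge\sum_{l=1}^{N-1}\varphi(l)$. Equality holds when $x=j$ on $V_j$. Equality also forces every set $\{v:x_v\le l\}$ to be a union of layers. Hence every column of $x^k$ is a layer, and Lemmas 4.1 and 4.3 apply. □

**Theorem 4.3** *In the site model, and in the continuous model with $a=1$, $H_q$ has a blockwise optimal placement with $W\ge cn^{1/3}\mathrm{OPT}$.*

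*Proof* We find $\bar x$ minimizing $\theta(x)$ over all feasible placements. In the site model, take $\bar x=j$ on $V_j$. In the continuous model, modify this by placing $V_l\cup V_{l+1}$ at $l+\frac12$ for $l\in\{\omega,N-\omega\}$. In both cases, any $y$ mapping each layer bijectively onto $[N]$ makes $(\bar x,y)$ feasible.

Minimality in the site model was just proved. For a feasible continuous placement, put $F(t)=|\{v:x_v\le t\}|/N$. On $[l-1,l+1]$, the concave function $\varphi$ lies above its chord. Lemma 4.2, (3.1) and (3.2) give

$$\theta(x)\ge\sum_{l=1}^{N-1}\int_l^{l+1}\varphi(F(t))\,dt\ge\sum_{l=1}^{N-1}\frac{\varphi(l-1)+\varphi(l+1)}2.$$

The vector $\bar x$ attains every term. For $l\notin\{\omega,N-\omega\}$, its cut on $[l,l+1)$ is $\varphi(l)$, and $\varphi$ is affine on $[l-1,l+1]$. For the other two values, its cut is $\varphi(l-1)$ on half of the interval and $\varphi(l+1)$ on the other half.

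Let $\bar y$ minimize $\theta$ on the compact set of $y$ with $(\bar x,y)$ feasible. Then $(\bar x,\bar y)$ is blockwise optimal, and Lemmas 4.1 and 4.3 apply. □

### 4.3 The effect of the proximal parameter

**Theorem 4.4** *Let $N$ be even, $r>0$ and $\kappa=\min\{r,2/N\}$. In the site model, some two-pin netlist of maximum degree at most three has an $r$-stable placement with $W\ge\frac1{18}\kappa(n-1)\,\mathrm{OPT}$.*

*Proof* Put $h_i=\kappa i(N-i)/2$. In each row take a path $u_1,\dots,u_N$, with $u_i$ in column $i$. Add a rung $u_iu_{N+1-i}$ for each $i\le N/2$ with $\lfloor h_i\rfloor>\lfloor h_{i-1}\rfloor$. Since $0<h_i-h_{i-1}<1$ for $i\le N/2$, exactly $\lfloor h_i\rfloor$ rungs cross the gap between columns $i$ and $i+1$, for each $i<N$.

We have $\theta(y)=0$, so only horizontal moves need checking. Permute one row, moving $u_i$ to $i+z_i$, and put $\Delta_i=z_{i+1}-z_i$. A rung grows by at least the sum of $\Delta_i$ over its gaps. Since $1+\Delta_i$ is a nonzero integer, the $i$th path edge grows by

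$$|1+\Delta_i|-1\ge\max\{\Delta_i,0\}\ge(h_i-\lfloor h_i\rfloor)\Delta_i.$$

Using $\sum_iz_i=0$ and $\sum_i(i+z_i)^2=\sum_ii^2$, the total growth is at least

$$\sum_{i=1}^{N-1}h_i\Delta_i=\kappa\sum_{i=1}^Niz_i=-\frac\kappa2\|z\|^2.$$

The placement is therefore $r$-stable. Its wire-length is at least $N\sum_ih_i=\kappa n(n-1)/12$. Folding each path into a $2\times(N/2)$ rectangle makes all edges of unit length, so $\mathrm{OPT}\le3n/2$. □

A blockwise optimal placement is $r$-stable for every $r$. Theorems 4.1, 4.3 and 4.4 thus give the main result.

**Theorem 4.5** *Let $\Gamma_N(r)$ be the supremum of $W/\mathrm{OPT}$ over two-pin netlists and their $r$-stable placements in the site model. For all sufficiently large even cubes $N$ and all $r\ge0$,*

$$c\min\{n^{1/3}+rn,\ n^{1/2}\}\le\Gamma_N(r)\le C\min\{n^{1/3}+rn,\ n^{1/2}\}.$$

The best guarantee requires $r=O(n^{-2/3})$. At $r=n^{-1/2}$, stability already gives no better order than an arbitrary legal placement.

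## 5 The continuous iteration and overflow

This section concerns the continuous model only.

### 5.1 Fixed points for large proximal parameters

The convergence theory in [11] takes the proximal parameters large. In that regime a fixed point can have the worst possible order of wire-length.

**Proposition 5.1** *Let $a=1$ and $4\mid N$. Some two-pin netlist has a feasible placement with $W=\frac12n^{1/2}\mathrm{OPT}$ which, with a suitable multiplier, is a fixed point of (2.1) whenever $r_k\ge2$.*

*Proof* In every row put two cells at each of $\frac32,\frac72,\dots,N-\frac12$. This placement is feasible. Match each cell with a mirror image in its row about $\gamma=(N+1)/2$. Then $W=N^3/4$ and $\mathrm{OPT}=n/2$.

Take $\lambda_{ij}=-|i-\gamma|$, so that $\langle\lambda,D\rangle=-\sum_v\max\{|x_v-\gamma|,\frac12\}$. The current $y$ minimizes every term of its subproblem.

Write $z_v=\pm(x_v-\gamma)$, with signs chosen so that the current values satisfy $z_v^0\ge1$. Up to a constant, the objective of the $x$-step is at least

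$$\sum_v\Big(z_v-\max\{|z_v|,\tfrac12\}+\frac{r_k}2(z_v-z_v^0)^2\Big).$$

Equality holds at the current point, where all terms vanish. A term with $z_v\ge\frac12$ is nonnegative. A term with $z_v=\frac12-u$ and $u>0$ is at least $-2u+(u+\frac12)^2\ge0$. □

### 5.2 The best ratio when overflow is permitted

Placers usually stop before exact feasibility. Define the *overflow* as $\sum_{i,j}\max\{D_{ij}-M,0\}$. We say that *ties are broken symmetrically* if, whenever a subproblem separates into identical independent problems, these receive identical solutions. This is automatic when the subproblem has a unique solution.

**Theorem 5.1** *Let $K=q^2$ with an integer $q\ge5$, and let $a\ge1$. There are a two-pin netlist and a feasible start with $\lambda^0=0$ having the following property. For all parameters with $r_k>0$, if ties are broken symmetrically, every iterate with overflow at most $n/2$ satisfies*

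$$W\ge\tfrac1{23}T^{1/4}\mathrm{OPT}.$$

*Proof* Take $K$ disjoint square meshes of side $p=aq$, each with $\mu=p^2=aN$ cells. They tile the chip, so $\mathrm{OPT}\le2n$. Start with the $i$th mesh on the center line of the $i$th bin column. Put $M$ of its cells at each bin center, in the same way for all meshes.

We claim that $x^k=x^0$, that $y^k$ is the same on all meshes, and that $\lambda^k_{ij}$ does not depend on $i$. Assume this for $k$. The row sums of $D(x,y^k)$ do not depend on $x$. Hence the multiplier term of the $x$-step is constant, and its penalty is least when each row of bins is evenly loaded, as it is at $x^k$. Also $\theta(x^k)=0$. Since $r_k>0$, we get $x^{k+1}=x^k$. The $y$-step separates into $K$ identical problems, which proves the claim for $k+1$.

Now consider an iterate with overflow at most $n/2$. Each bin column has overflow at most $\mu/2$. The cells of one mesh with ordinates in an interval of length $\ell$ meet at most $\ell/a+3$ bins. There are thus at most $\ell a+3a^2+\mu/2$ such cells.

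The closed interval from the $\lceil\mu/8\rceil$th lowest to the $\lceil\mu/8\rceil$th highest ordinate of the mesh contains at least $3\mu/4$ cells. Its length is therefore at least $N/4-3a\ge N/8$. Every interior threshold leaves at least $\mu/8$ cells on each side.

If such a threshold cuts $k<p$ mesh edges, then some mesh row and some mesh column are unsplit. All unsplit rows and columns then lie on one side. The other side lies in the intersections of split rows with split columns, so it has at most $(k/2)^2$ cells. In all cases, then, at least $p/\sqrt2$ edges are cut. By (3.1),

$$\theta(y)\ge K\cdot\frac N8\cdot\frac{aq}{\sqrt2}=\frac{nq}{8\sqrt2}.$$

Since $q=T^{1/4}$ and $\mathrm{OPT}\le2n$, the theorem follows. □

For the upper bound, the correction step of Lemma 3.2 can be omitted.

**Lemma 5.1** *Let $K$ be a power of two, $1/M\le\delta\le1$, and $B=(K/\delta)^{1/2}\mathrm{OPT}$. For every netlist and every $y\in[1,N]^V$, some $x'$ satisfies $\theta(x')\le13B$ and puts each load $D_{ij}(x',y)$ within $9\delta M$ of the mean load in its row of bins.*

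*Proof* Halve the bin columns recursively. For a cell set assigned to $w\ge2$ columns, take random $b$-tiles with

$$b=\max\{1,\lfloor\beta\rfloor\}\ge\beta/2,\qquad\beta=a\delta^{1/2}w^{3/4}K^{-1/4}.$$

For each tile, sum the vectors $(P_j(y_v))_j$ over its cells in this set. Apply Lemma 3.1 with $p=\frac12$. In either half, each row's mean load per column differs from that of the parent by at most

$$2b^2/w\le2/w+2\delta M(w/K)^{1/2}.$$

Finally place each cell at the center of its bin column. Summing over $w=2,4,\dots,K$ bounds the load error by $2+7\delta M\le9\delta M$. By (3.3), the expected span of $e$ is at most

$$\sum_waw\,\frac{2d_e}\beta=2d_e\delta^{-1/2}K^{1/4}\sum_ww^{1/4}\le13d_e(K/\delta)^{1/2}.\qquad\square$$

**Theorem 5.2** *Let $K,\delta,B$ be as in Lemma 5.1. Start (2.1) at any feasible placement of any netlist, with $\lambda^0=0$, $\rho_0=B/(T\delta^2M^2)$ and $r_0,s_0\le B/n^2$. Then the first iterate has overflow at most $11\delta n$, and*

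$$W(x^1,y^1)\le257\,\delta^{-1/2}T^{1/4}\mathrm{OPT}.$$

*Proof* All row means at $y^0$ equal $M$. Comparing $x^1$ with the vector in Lemma 5.1 gives

$$\theta(x^1)+\frac{\rho_0}2\|D(x^1,y^0)-M\|^2\le\Big(13+\frac{81}2+\frac12\Big)B=54B.$$

Let $\bar D$ be obtained from $D(x^1,y)$ by replacing each entry with its column mean. It does not depend on $y$, and $\|\bar D-M\|\le\|D(x^1,y^0)-M\|$. Lemma 5.1, with the directions exchanged, gives $y'$ for which $D(x^1,y')$ is within $9\delta M$ of $\bar D$ entrywise. Comparing $y^1$ with $y'$ yields

$$\theta(y^1)+\frac{\rho_0}2\|D(x^1,y^1)-M\|^2\le\Big(13+81+108+\frac12\Big)B\le203B.$$

Thus $W\le257B$. The entries of $D-M$ sum to zero, so the overflow equals $\frac12\|D-M\|_1$. This is at most $\frac12\sqrt{406}\,\delta TM\le11\delta n$. □

Take $\delta=1/22$, $a\ge5$, and $K\ge64$ a power of four. Then Theorems 5.1 and 5.2 match up to an absolute constant. The tuning in Theorem 5.2 uses the value of OPT.

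## 6 Concluding remarks

Global solution of the subproblems does strengthen the stationarity guarantee of [11], but only to a polynomial approximation ratio. The ratio is $\Theta(n^{1/3})$ for blockwise optimal placements on sites, and $\Theta(T^{1/4})$ for the tuned continuous iteration in the setting of Sect. 5.2. These are worst-case statements and do not conflict with the benchmark results in [11].

Two questions remain. First, the bound $\Omega(n^{1/3})$ holds for blockwise optimal points of the continuous model, but our matching upper bound requires integral coordinates. We do not know whether it extends to exactly feasible placements whose cells straddle bins. Second, our lower bounds on iterates use specific starting points, and they do not settle the behavior of a slowly increasing penalty from a random start.
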